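# How Much Noise Can DoRAN Tolerate? A Critical Noise Level for Weight-Decomposed Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** DoRAN adds a noise term $\tau$ to the norm by which DoRA divides its weights, and this term has been credited with faster estimation in an over-specified mixture-of-experts model. We determine how the rate in that model depends on $\tau$, and find that no noise level beats zero. **(i)** Plain DoRA recovers the experts at the sharp rate $n^{-1/4}$, with no parameter sharing and any fixed number of spare experts. **(ii)** Without sharing, and with enough spare experts, there is a critical level $\tau_c$. Below it the risk has order $(\tau_c-\tau)^{-1/2}n^{-1/4}$, and above it the experts are not identifiable. When the weights have large stable rank, $\tau_c$ is close to the $r$-th singular value of the rank-$r$ adapter times the ratio of the nuclear and Frobenius norms of the weights. **(iii)** With column-wise normalization, one spare expert and one spare rank give the rate $n^{-1/4}+\sqrt\tau$, so any fixed positive noise leaves an error that more data cannot remove.

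## 1 Introduction

Low-Rank Adaptation (LoRA) [2] fine-tunes a frozen matrix $C$ by adding a matrix $Z=BA$ of small rank. DoRA [3] also divides $C+Z$ by its norm. DoRAN, proposed by Diep et al. [1], divides by the norm plus a scalar $\tau$, called the noise, and couples the query and value adapters.

The statistical argument for DoRAN models an attention head as a softmax mixture of linear experts, fitted with more experts than the truth has. Linear experts are known to be hard to estimate in this situation [4, 5]. Diep et al. give a slow lower bound for DoRA and attribute it to the normalization. They then obtain the rate $(\log n/n)^{1/4}$ after introducing noise and sharing together. The first result is a worst case over all mixtures, with the error measured on the factors $B$ and $A$. The second holds at one fixed truth. The comparison therefore does not isolate the effect of $\tau$, which raises the following question.

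> **(Q)** *How does the accuracy of expert estimation depend on the noise level, and how much noise is too much?*

The answer comes from convex geometry. We show that the data determine the *average* of the fitted experts that share the work of one true expert. DoRA places all experts on a sphere, where an average can be correct only if every term is correct. The noise flattens this sphere. At a critical level, the true expert becomes an average of other admissible experts.

> **Contributions.**
>
> - We prove that normalization alone gives linear experts the sharp rate $n^{-1/4}$, and that no noise level improves this order (Theorem 1).
> - We find the critical noise level and the exponent with which the risk diverges there (Proposition 1 and Theorem 2). Sharing prevents the loss of identifiability beyond it (Theorem 3).
> - For the column-wise normalization used in practice, we find the sharp rate when the rank is over-specified, also allowing a learned magnitude (Theorem 4).

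## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. The $k$-th largest singular value is $\sigma_k$, and $\operatorname{sym}M=(M+M^\top)/2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on the sample size $n$, the noise $\tau$, or the fitted parameters. They may depend on everything else.

**LoRA, DoRA and DoRAN.** For $\tau\in[0,\infty]$ and $W\in\mathbb R^{d\times d}$, let $\varphi_\tau(W)=W\Lambda$, where

$$\Lambda=\frac{1+\tau}{\|W\|+\tau}\,I\quad\text{(Frobenius)},\qquad\text{or}\qquad \Lambda=\operatorname{diag}\Big(\frac{1+\tau}{\|We_k\|+\tau}\Big)_{k\le d}\quad\text{(column-wise)}.$$

The theory in [1] uses the first version and the method uses the second. The factor $1+\tau$ keeps the output of order one. Thus $\varphi_0$ is DoRA and $\varphi_\infty(W)=W$ is LoRA. With $\kappa=1/(1+\tau)$ and $\theta=1-\kappa$, a matrix or column of norm $\rho$ is multiplied by $1/(\kappa\rho+\theta)$.

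**Adapters.** The pre-trained matrices $C_Q,C_K,C_V\in\mathbb R^{d\times d}$ are known, $C_K$ is invertible, and $\operatorname{rank}C_V>2r$. Adapters range over a compact set $\mathcal Z$ of matrices of rank at most $r$, on which none of the norms used for normalization vanishes. We assume that $\mathcal Z$ contains all matrices of rank at most $r$ that are close enough to a true adapter.

## 3 Methodology

**Motivations.** Take the Frobenius normalization, and write an expert as $N=\varphi_\tau(C_V+Z)=\lambda(C_V+Z)$. Then

$$\kappa\|N\|+\theta\lambda=1.\tag{1}$$

At $\tau=0$ this is the equation of a sphere. For $\tau>0$, an expert can gain norm by lowering the coefficient $\lambda$ of the pre-trained matrix. A group of experts can hide this change if their adapters together imitate the pre-trained matrix. The imitation forces their directions apart, which lowers the norm of their average. The critical noise is the level at which the gain pays for this loss.

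### 3.1 The Critical Noise Level

Fix a true value adapter $Z^*$, and put $W=C_V+Z^*$, $\rho=\|W\|$ and $U=W/\rho$. The norm that $C_V+Z$ loses under projection onto $U$ is

$$b(Z)=\|C_V+Z\|-\langle U,C_V+Z\rangle\ \ge 0 .$$

A *representation* of a matrix $V$ is a finite sum $V=\sum_i a_i(Z_i-Z^*)$ with $a_i\ge0$ and $Z_i\in\mathcal Z$. Its *cost* is $\sum_i a_i b(Z_i)$. We define

$$\tau_c(Z^*)=\inf\{\text{cost of a representation of }W\}.$$

### 3.2 Curvature Analysis

Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the column and row spaces of $Z^*$. Set

$$\bar\tau(Z^*)=\sigma_r(Z^*)\,\frac{\|\Pi_1C_V\Pi_2\|_*}{\|W\|},\qquad \zeta=\frac{2r\,(\|W\|_{\rm op}+\sigma_r(Z^*))^2}{\|W\|^2}.$$

**Proposition 1.** *Let $\mathcal K=\{\Xi:\langle\Xi,Z-Z^*\rangle\le b(Z)\text{ for all }Z\in\mathcal Z\}$. Then*

$$\tau_c(Z^*)=\max_{\Xi\in\mathcal K}\langle\Xi,C_V\rangle,\qquad (1-\zeta)\,\bar\tau(Z^*)\le\tau_c(Z^*)\le\bar\tau(Z^*).$$

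*Moreover, $\tau_c(Z^*)>0$ if and only if $\operatorname{rank}Z^*=r$.*

The proof is in Appendix B.2. If $\sigma_r(Z^*)\le\|W\|_{\rm op}$, then $\zeta$ is at most $8r$ divided by the stable rank $\|W\|^2/\|W\|_{\rm op}^2$. The formula for $\bar\tau$ compares two curvatures: $1/\|W\|$ for the sphere, and $1/\sigma_r(Z^*)$ for the manifold of rank-$r$ matrices.

## 4 Theoretical Analysis

**Problem setup.** We use the regression model of [1]. A mixing measure $G=\sum_i w_i\delta_{(Z_{Q,i},Z_{V,i})}$ has nonnegative weights summing to one. It defines

$$f_G(x)=\frac{\sum_i w_ie^{q_i(x)}N_ix}{\sum_i w_ie^{q_i(x)}},\qquad q_i(x)=x^\top\varphi_\tau(C_Q+Z_{Q,i})C_Kx,\qquad N_i=\varphi_\tau(C_V+Z_{V,i}).$$

We call $q_i$ the gate of expert $i$. The magnitudes are known and common to all experts, and we set them to one. Theorem 4 relaxes this.

We observe $Y_t=f_{G_*}(X_t)+\varepsilon_t$ for $t\le n$, with independent $X_t\sim\mu$ and $\varepsilon_t\sim\mathcal N(0,\nu^2I)$. The law $\mu$ has bounded support and dominates a positive multiple of Lebesgue measure on some ball. The truth $G_*$ has $L$ atoms of positive weight, whose parameters carry a star. The estimator $\widehat G_n$ minimizes the squared error over the class $\mathcal G_{L'}$ of measures with at most $L'>L$ atoms. The truth and the fit use the same $\tau$.

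We consider three settings.

- **(F)** Frobenius normalization with separate query and value adapters.
- **(S)** Frobenius normalization with shared adapters $Z_{Q,i}=Z_{V,i}$, and $r\ge2$.
- **(C)** Column-wise normalization with separate adapters.

Setting (S) is the shared model of [1] with a surjective activation, such as leaky ReLU. Other activations give subclasses, to which our upper bounds also apply.

**Loss and risk.** The factors of an adapter are defined only up to an invertible $r\times r$ matrix, so we measure the error on the experts. With $W_2$ the Wasserstein distance, let

$$\mathcal D(G,G')=W_2\Big(\sum_i w_i\delta_{N_i},\ \sum_j w_j'\delta_{N_j'}\Big),\qquad \delta(G)=\|f_G-f_{G_*}\|_{L^2(\mu)} .$$

The risk is the worst expected loss over the models that $n$ samples cannot reliably distinguish from $G_*$:

$$R_n(\tau)=\sup\big\{\mathbb E_G\,\mathcal D(\widehat G_n,G):\ G\in\mathcal G_{L'},\ \delta(G)\le\nu/\sqrt n\big\}.$$

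Upper bounds on $R_n$ hold in particular at $G_*$. **Every lower bound below remains true when $\widehat G_n$ is replaced by an arbitrary estimator.**

**Assumptions.** Let $\Sigma_\tau$ be the set of gates generated by $\mathcal Z$. We assume the following throughout.

*(A.1)* The first columns of the matrices $C_V+Z^*_{V,j}$, $j\le L$, are linearly independent.

*(A.2)* For all $\tau$ and $j\ne k$, the set $\Sigma_\tau$ contains no three-term arithmetic progression with difference $q_j^*-q_k^*$.

Both hold generically.

**Lemma 1.** *Let $d\ge\max\{L,36r\}$. Suppose that the factors of the true query adapters have inner dimension $s\in(3r/4,r]$, and that those of any separate value adapters have inner dimensions between $1$ and $r$. Then (A.1) and (A.2) hold in each setting for almost every choice of $C_Q$ and of the factors.*

The next proposition describes what the data determine. It needs no lower bound on the fitted weights.

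**Proposition 2.** *The atoms of each $G\in\mathcal G_{L'}$ can be partitioned into cells $\mathcal V_0,\dots,\mathcal V_L$ such that*

$$\sum_{i\in\mathcal V_0}w_i+\sum_{j=1}^L\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\sum_{j=1}^L\Big\|\sum_{i\in\mathcal V_j}w_i(N_i-N_j^*)\Big\|\lesssim\delta(G).$$

*If $\delta(G)=0$ and $j\ge1$, then $\sum_i w_i(N_i-N_j^*)=0$ also when the sum is restricted to the atoms of $\mathcal V_j$ with any given gate.*

The proofs are in Appendices B.9 and B.7, respectively.

### 4.1 Zero noise is rate-optimal

**Theorem 1.** *In each of the three settings, and for every $L'>L$:*

*(a) $R_n(0)\asymp n^{-1/4}$.*

*(b) $R_n(\tau)\gtrsim\min\{1,\sqrt{1+\tau}\;n^{-1/4}\}$ for all $\tau\in[0,\infty]$.*

*(c) In (F) and (S), if $\operatorname{rank}C_V>(L'-L+2)r$, then $R_n(\tau)\asymp\min\{1,\sqrt{1+\tau}\;n^{-1/4}\}$.*

The proof is in Appendix B.3. Plain DoRA thus reaches error $\epsilon$ with order $\epsilon^{-4}$ samples. With few spare experts, DoRAN needs order $(1+\tau)\epsilon^{-4}$ samples, with or without sharing. At $\tau=\infty$, part (b) shows that sharing without normalization does not make the experts identifiable.

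### 4.2 A phase transition at the critical noise level

Put $\tau_c=\min_j\tau_c(Z^*_{V,j})$ and $\bar\tau=\min_j\bar\tau(Z^*_{V,j})$.

**Theorem 2.** *Consider setting (F) with $L'\ge L+d^2+1$.*

*(a) If $0\le\tau<\tau_c$, then*

$$(\tau_c-\tau)^{-1/2}\lesssim\liminf_{n\to\infty}n^{1/4}R_n(\tau)\le\sup_n n^{1/4}R_n(\tau)\lesssim(\tau_c-\tau)^{-1/2}.$$

*(b) If $\tau_c<\tau<\infty$, then some $G\in\mathcal G_{L'}$ has $f_G=f_{G_*}$ and $\mathcal D(G,G_*)>0$. Hence $\inf_nR_n(\tau)>0$.*

*The upper bound in (a) holds for every $L'>L$. If $\tau>\bar\tau$, then (b) holds as soon as $L'\ge L+2d+2$.*

The proof is in Appendix B.4. By Theorem 1(c), when $C_V$ has full rank, this failure requires at least $d/r-2$ spare experts. The count $2d+2$ therefore has the right order for fixed $r$.

Sharing removes the failure that the noise creates.

**Theorem 3.** *In setting (S), suppose that $\operatorname{sym}(C_QC_K)$ and $\operatorname{sym}(C_VC_K)$ have rank greater than $4r$. Then $R_n(\tau)\to0$ for every $L'>L$ and every $\tau<\infty$.*

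The proof is in Appendix B.5.

### 4.3 Column-wise normalization with a spare rank

When each column has its own norm, the adapters need to imitate only one column of the pre-trained matrix. One spare rank is enough for that.

**Theorem 4.** *In setting (C), suppose that some true value adapter has rank less than $r$. Then, for every $L'>L$,*

$$R_n(\tau)\asymp\min\{1,\ n^{-1/4}+\sqrt\tau\}.$$

*If $L<L'<2L$, the same holds for the experts $N_i=\varphi_\tau(C_V+Z_{V,i})\operatorname{diag}(m)$, where the common magnitude $m$ is unknown and ranges over a compact subset of $(0,\infty)^d$.*

The proof is in Appendix B.6. In this setting DoRAN matches the rate of DoRA exactly when $\tau=O(n^{-1/2})$.

## 5 An Exact Example

Let $C_V=I$ and $Z^*=s\Pi$, where $s>0$ and $\Pi$ is an orthogonal projection of rank $r$. We claim that

$$\tau_c(Z^*)=\bar\tau(Z^*)=\frac{s(d-r)}{\sqrt{d-r+r(1+s)^2}} .$$

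Take $\Xi=s(I-\Pi)/\rho$, so that $U+\Xi=(1+s)I/\rho$. If $\operatorname{rank}Z\le r$ and $t=\operatorname{tr}Z$, then $t^2\le r\|Z\|^2$. Hence

$$\|I+Z\|\ge\sqrt{d-r+(r+t)^2/r}\ \ge\ \rho+\frac{1+s}{\rho}(t-rs).$$

The second inequality compares a convex function of $t$ with its tangent at $t=rs$. So $\Xi\in\mathcal K$, and Proposition 1 gives the claim.

For $d=4096$, $r=32$ and $s=0.01$, we get $\tau_c\approx0.635$. This is about one percent of the norm $\rho\approx64$ to which the noise is added.

## 6 Conclusion

In the mixture-of-experts model for DoRAN, normalization is what makes over-specified linear experts recoverable. Noise never improves the order of the risk, and with separate adapters it can destroy identifiability beyond a sharp threshold. Under the Frobenius norm, sharing prevents this failure.

**Limitations and future work.** We study global least squares at a given noise level and in fixed dimension. The results do not address optimization or the learning of $\tau$, and they do not dispute the empirical gains in [1]. The failures require over-specification: when $L'=L$, the proofs of Propositions 2 and 3 give each expert matrix at rate $n^{-1/2}$ for every $\tau$. For $\tau>0$, we have not determined the sharp rate in (S) with many spare experts, or in (C) without a spare rank.

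---

# Supplement

Appendix A discusses earlier work and Appendix B contains the proofs.

## A Related Works

**Low-rank adaptation.** The closest work is DoRAN [1], whose model we use. It builds on RepLoRA [7], which introduced the mixture-of-experts analysis of shared adapters. The idea that adding noise to a norm speeds up estimation appears in the perturbed cosine router [6]. There only the gates are normalized, and the reported rate for linear experts remains slow. Li et al. [8] describe the set of weights that DoRA can reach. To our knowledge, no earlier work determines how estimation rates depend on $\tau$.

**Mixture of experts.** Slow rates for linear experts under least squares are given in [4, 5], which recommend nonlinear experts. Here the experts stay linear, and the rate comes from the curvature of their parameter set. Zhang and Zhang [9] show that copying all experts with a common shift of the gates leaves a softmax mixture unchanged. Our loss is invariant under this operation, and the cells of Proposition 2 adapt Voronoi cells [10] to allow for it. The exponent $1/4$ for over-fitted mixtures goes back to Chen [11]. Heinrich and Kahn [12] explain why pointwise and uniform rates differ.

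**Techniques.** Lemma 4(a) is an elementary relative of Turán's inequality for exponential sums [13]. Polynomial interpolation is used to separate clusters of atoms in [14, 15]. Removing logarithms through the local geometry of a mixture class is in the spirit of [16]. The duality in Proposition 1 is the standard duality for atomic gauges [17]. The curvature of the fixed-rank manifold is computed in [18].

## B Proofs

### B.1 Common Tools

We first record the rate for the regression function. It is proved in Appendix B.8.

**Proposition 3.** $\sup_{G\in\mathcal G_{L'}}\mathbb E_G\|f_{\widehat G_n}-f_G\|_{L^2(\mu)}\lesssim n^{-1/2}$.

**Upper bounds.** Let $v_j=\sum_{i\in\mathcal V_j}w_i\|N_i-N_j^*\|^2$. Transporting each cell to its true expert and using Proposition 2 gives $\mathcal D(G,G_*)^2\lesssim\delta(G)+\sum_{j\ge1}v_j$. Suppose that $v_j\lesssim a\,\delta(G)+a'$ for all $G$ and $j$, where $a\ge1$. Then Proposition 3, the triangle inequality and Jensen's inequality give

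$$R_n\lesssim\sqrt a\;n^{-1/4}+\sqrt{a'}.\tag{2}$$

Also $R_n\lesssim1$, because the experts are bounded.

**Lower bounds.** If $\delta(G)\le\nu/\sqrt n$, the laws of the sample under $G$ and $G_*$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Le Cam's two-point bound then gives, for every estimator,

$$R_n\ge\mathcal D(G,G_*)/4.\tag{3}$$

**Lemma 2.** *Let $G$ be obtained from $G_*$ by replacing expert $j$ with experts $(w_i,q_i,N_i)$ of total weight $w_j^*$. Then $\mathcal D(G,G_*)^2\gtrsim\sum_i w_i\|N_i-N_j^*\|^2$. If all $q_i=q_j^*$, then $\delta(G)\lesssim\|\sum_i w_i(N_i-N_j^*)\|$.*

*Proof.* By (A.1), the true experts are at mutual distance at least some $c>0$, for all $\tau$. Put $\psi(N)=\min\{\|N-N_j^*\|^2,c^2\}$. Then $\psi(N)-\psi(N_k^*)\le\|N-N_k^*\|^2$ for all $N$ and $k$. Integrating over an optimal coupling gives $\mathcal D^2\ge\sum_iw_i\psi(N_i)$, and the first claim follows by boundedness. For the second, the denominator of $f_G$ is unchanged and its numerator changes by $e^{q_j^*(x)}\sum_iw_i(N_i-N_j^*)x$. ∎

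**Lemma 3.** *In the notation of Section 3, let $N=\lambda(C_V+Z)$ and $N^*=\lambda^*W$ be the experts of $Z\in\mathcal Z$ and $Z^*$. Then*

$$\|N-N^*\|^2\asymp\|Z-Z^*\|^2\asymp b(Z),\qquad b(Z)\le\frac{\|Z-Z^*\|^2}{2\rho},\tag{4}$$

$$\kappa\lambda\,b(Z)=\theta(\lambda^*-\lambda)-\kappa\langle U,N-N^*\rangle.\tag{5}$$

*Proof.* We have $\lambda\asymp1$, and $Z\mapsto N$ is Lipschitz. The matrix $N-N^*$ is $(\lambda-\lambda^*)C_V$ plus a matrix of rank at most $2r$, so $\|N-N^*\|\ge\sigma_{2r+1}(C_V)|\lambda-\lambda^*|$. Since $Z=N/\lambda-C_V$, the first equivalence follows. Its case $\tau=0$ gives the second, because $b(Z)=\frac12\|C_V+Z\|\,\|\varphi_0(C_V+Z)-U\|^2$.

The upper bound on $b$ follows from $2\rho\|C_V+Z\|\le\rho^2+\|C_V+Z\|^2$. Finally, (1) gives $\kappa\lambda b(Z)=1-\theta\lambda-\kappa\langle U,N\rangle$. Subtracting the same identity at $Z^*$ gives (5). ∎

### B.2 Proof of Proposition 1

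Write $\sigma=\sigma_r(Z^*)$, and let $p(V)$ be the infimum of the costs of representations of $V$. Below, $t>0$ is small.

**Step 1: Explicit representations.** Suppose first that $\operatorname{rank}Z^*<r$. Write $V$ as a sum of at most $d$ rank-one matrices $E_l$, and use the adapters $Z^*+tE_l$ with coefficients $1/t$. By (4) the cost is $O(t)$, so $p(V)=0$.

Now suppose that $\operatorname{rank}Z^*=r$. Write $V=E_1+E_2+\Pi_1V\Pi_2$, with $E_1=(I-\Pi_1)V$ and $E_2=\Pi_1V(I-\Pi_2)$. The matrices $Z^*+tE_1$ and $Z^*+tE_2$ have rank at most $r$, so they represent $E_1+E_2$ at cost $O(t)$.

Let $\Pi_1V\Pi_2=\sum_{l\le d-r}c_ly_lz_l^\top$ be a singular value decomposition, and let $(u,v)$ be the $r$-th singular pair of $Z^*$. The adapters

$$Z_l^\pm=Z^*+\sigma\big[(u\pm ty_l)(v\pm tz_l)^\top-uv^\top\big]$$

have rank at most $r$ and satisfy $\|Z_l^\pm-Z^*\|^2=\sigma^2(2t^2+t^4)$. With coefficient $c_l/(2\sigma t^2)$ each, they represent $c_ly_lz_l^\top$ at cost at most $c_l\sigma(1+t^2/2)/\rho$. Hence $p(V)\le\sigma\|\Pi_1V\Pi_2\|_*/\rho$.

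In both cases, $W$ has representations with at most $2d$ terms and cost at most $\bar\tau(Z^*)+O(t)$.

**Step 2: Duality.** The function $p$ is finite and sublinear. A linear functional $\Xi$ satisfies $\Xi\le p$ exactly when $\Xi\in\mathcal K$. By the Hahn–Banach theorem, $p(W)=\max_{\Xi\in\mathcal K}\langle\Xi,W\rangle$. Testing with $Z=(1\pm t)Z^*$ and using (4) shows that

$$\langle\Xi,Z^*\rangle=0\quad\text{for all }\Xi\in\mathcal K.\tag{6}$$

So $\langle\Xi,W\rangle=\langle\Xi,C_V\rangle$, which proves the formula for $\tau_c(Z^*)$.

**Step 3: The lower bound.** We may assume $\sigma>0$. Take $V=C_V$ in Step 1 and put $O=\sum_{l:c_l>0}y_lz_l^\top$. Then $\langle O,C_V\rangle=\|\Pi_1C_V\Pi_2\|_*$, which is positive because $\operatorname{rank}C_V>2r$.

Let $Z\in\mathcal Z$ and $\Delta=Z-Z^*$. By the Eckart–Young theorem, $Z^*$ is a best rank-$r$ approximation of $Z^*+\sigma O$. So $\|\sigma O-\Delta\|\ge\|\sigma O\|$, that is,

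$$2\sigma\langle O,\Delta\rangle\le\|\Delta\|^2 .$$

By (4), a small positive multiple of $O$ lies in $\mathcal K$. Hence $\tau_c(Z^*)>0$.

If $\zeta<1$, put $\Xi=(1-\zeta)\sigma O/\rho$ and $y=\langle U+\Xi,\Delta\rangle$. Since $\operatorname{rank}\Delta\le2r$, we have $y^2\le2r\|U+\Xi\|_{\rm op}^2\|\Delta\|^2\le\zeta\|\Delta\|^2$. Therefore

$$(\rho+y)^2=\rho^2+2\langle W,\Delta\rangle+2(1-\zeta)\sigma\langle O,\Delta\rangle+y^2\le\|W+\Delta\|^2 .$$

Thus $\rho+y\le\|W+\Delta\|$, which says that $\Xi\in\mathcal K$. Finally, $\langle\Xi,C_V\rangle=(1-\zeta)\bar\tau(Z^*)$. ∎

### B.3 Proof of Theorem 1

Write $\delta=\delta(G)$ and $\bar N_j=\sum_{i\in\mathcal V_j}w_i(N_i-N_j^*)$. Proposition 2 gives $\|\bar N_j\|\lesssim\delta$.

**Step 1: The upper bound in (a).** We have

$$v_j=\sum_{i\in\mathcal V_j}w_i\big(\|N_i\|^2-\|N_j^*\|^2\big)-2\langle N_j^*,\bar N_j\rangle.\tag{7}$$

At $\tau=0$ all experts have the same norm. So $v_j\lesssim\delta$, and (2) applies.

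**Step 2: The upper bound in (c).** Let $\tau<\infty$. By (2), it suffices to show that $v_j\lesssim\delta/\kappa$, and we may assume that $\delta$ is below a small constant. Then $\mathcal V_1,\dots,\mathcal V_L$ are nonempty, so each has at most $L'-L+1$ atoms.

Hence $\bar N_j$ is $\sum_{i\in\mathcal V_j}w_i(\lambda_i-\lambda_j^*)\,C_V$ plus a matrix of rank at most $(L'-L+2)r$. The rank assumption gives $|\sum_{i\in\mathcal V_j}w_i(\lambda_i-\lambda_j^*)|\lesssim\delta$. Summing (5) over the cell with weights $w_i$ and using (4) gives $\kappa v_j\lesssim\delta$.

**Step 3: The lower bounds.** Write $Z^*=Z^*_{V,1}=BA$, where $A\in\mathbb R^{r\times d}$ has full row rank, and put $W=C_V+Z^*$. Choose a direction $E\ne0$ as follows.

- In (F) and (C), take $E=ya^\top$, where $a^\top$ is a row of $A$ and $y$ is not parallel to $We_k$ for some $k$ with $a_k\ne0$.
- In (S), take $E=C_K^\top A^\top JA$, where $J\neq0$ is antisymmetric. Then $x^\top EC_Kx=0$ for all $x$.

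In each case $Z^*+tE\in\mathcal Z$ for small $|t|$. Let $N(t)=(W+tE)\Lambda(t)$ and $q(t)$ be the resulting expert and gate. In (F) and (C) we keep the query adapter fixed.

A scale factor $1/(\kappa\rho(t)+\theta)$ has first and second derivatives $O(\kappa)$. Hence $N''=O(\kappa)$. Also $q',q''=O(\kappa)$, because the gate is either constant or changes only through its scale factor. It follows that $e^{q(t)}$ and $e^{q(t)}N(t)$ have second derivatives $O(\kappa)$ on the support of $\mu$.

Moreover, $\|N(t)-N(0)\|\gtrsim|t|$ for small $|t|$. In (F) and (S) this is (4). In (C), the $k$-th column of $N'(0)=E\Lambda(0)+W\Lambda'(0)$ has a component orthogonal to $We_k$ that is bounded below uniformly in $\tau$.

Split expert 1 into two halves, at $t=\epsilon$ and $t=-\epsilon$. The first-order terms cancel, so $\delta(G)\lesssim\kappa\epsilon^2$. Lemma 2 gives $\mathcal D(G,G_*)\gtrsim\epsilon$. Take $\epsilon=c\min\{1,\kappa^{-1/2}n^{-1/4}\}$ with $c$ small, and apply (3). ∎

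### B.4 Proof of Theorem 2

**Step 1: The upper bound below $\tau_c$.** Fix a true value adapter $Z^*$. Let $\Xi$ attain the maximum in Proposition 1, and put $s=\tau/\tau_c(Z^*)\le\tau/\tau_c$. By (6),

$$s\langle\Xi,N-N^*\rangle=\tau(\lambda-\lambda^*)+s\lambda\langle\Xi,Z-Z^*\rangle .$$

Dividing (5) by $\kappa$ and using $\theta/\kappa=\tau$, we obtain

$$-\langle U+s\Xi,\,N-N^*\rangle=\lambda\big(b(Z)-s\langle\Xi,Z-Z^*\rangle\big)\ge(1-s)\lambda\,b(Z).$$

Sum this over the cell of $Z^*$ with weights $w_i$. Proposition 2 and (4) give $v_j\lesssim\delta(G)/(1-\tau/\tau_c)$, and (2) applies.

**Step 2: From a representation to a mixture.** Take a representation $(a_i,Z_i)$ of $W$ with cost $\beta$, and put $\alpha=\sum_ia_i$. Then

$$\sum_ia_i(C_V+Z_i)=(1+\alpha)W,\qquad\sum_ia_i\|C_V+Z_i\|=\beta+(1+\alpha)\rho .$$

Since $1/\lambda_i=\kappa\|C_V+Z_i\|+\theta$, it follows that

$$\sum_i\frac{a_i}{\lambda_i}=\frac{1+\alpha}{\lambda^*}+\kappa(\beta-\tau),\qquad \sum_i\frac{a_i}{\lambda_i}(N_i-N^*)=-\kappa(\beta-\tau)N^* .$$

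Form $G$ by moving weight $\epsilon a_i/\lambda_i$ from the true expert to a new expert with the same gate and value adapter $Z_i$, for each $i$. This is possible for all small $\epsilon>0$. Lemma 2 and (4) give

$$\delta(G)\lesssim\epsilon|\beta-\tau|,\qquad\mathcal D(G,G_*)^2\gtrsim\epsilon\beta.\tag{8}$$

Apply Carathéodory's theorem for cones to the vectors $(Z_i-Z^*,b(Z_i))\in\mathbb R^{d^2+1}$. It shows that $d^2+1$ terms suffice to represent $W$ with the same cost. So we may take $G\in\mathcal G_{L'}$.

**Step 3: The lower bound below $\tau_c$.** Choose $Z^*$ with $\tau_c(Z^*)=\tau_c$, and a representation with $\tau_c\le\beta\le2\tau_c-\tau$. For large $n$ we may take $\epsilon=c/(\sqrt n\,(\tau_c-\tau))$ with $c$ small. Then (8) and (3) complete the proof of (a).

**Step 4: Above $\tau_c$.** For the same $Z^*$, take a representation of cost less than $\tau$. Add the two adapters $Z^*\pm tE$ from Appendix B.3 with equal coefficients. They add zero to the represented matrix and a positive amount to the cost. We can therefore choose their coefficient so that $\beta=\tau$. By (8), $\delta(G)=0$ and $\mathcal D(G,G_*)>0$. Analyticity gives $f_G=f_{G_*}$ everywhere, and (3) bounds the risk.

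If $\tau>\bar\tau$, choose $Z^*$ attaining $\bar\tau$ and start from the representation with at most $2d$ terms in Appendix B.2. This uses at most $2d+2$ new experts. ∎

### B.5 Proof of Theorem 3

Put $S_Q=\operatorname{sym}(C_QC_K)$, $S_V=\operatorname{sym}(C_VC_K)$ and $T_i=\operatorname{sym}(Z_iC_K)$, so that $\operatorname{rank}T_i\le2r$. The gate of atom $i$ has matrix $\lambda_i^Q(S_Q+T_i)$ for a scalar $\lambda_i^Q>0$. Since $\operatorname{rank}S_Q>4r$, atoms with the same gate have the same $\lambda_i^Q$, and hence the same $T_i$.

Suppose that $\delta(G)=0$. Consider the atoms of a cell $\mathcal V_j$, $j\ge1$, with a given gate, and let $T$ be their common $T_i$. By Proposition 2, $\sum_iw_i(N_i-N_j^*)=0$ over these atoms. Multiplying on the right by $C_K$ and symmetrizing gives

$$\Big(\sum_iw_i\lambda_i\Big)(S_V+T)=\Big(\sum_iw_i\Big)\lambda_j^*(S_V+T_j^*).$$

Since $\operatorname{rank}S_V>4r$, we get $\sum_iw_i(\lambda_i-\lambda_j^*)=0$. As $\kappa>0$, (5) gives $\sum_iw_i\lambda_ib(Z_i)=0$. So $N_i=N_j^*$ whenever $w_i>0$, and hence $\mathcal D(G,G_*)=0$.

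The parameter space is compact, and $\delta$ and $\mathcal D$ are continuous on it. Hence $\sup\{\mathcal D(G,G_*):\delta(G)\le t\}\to0$ as $t\to0$. Proposition 3 and the boundedness of $\mathcal D$ give $R_n(\tau)\to0$. ∎

### B.6 Proof of Theorem 4

**Step 1: The upper bound.** We may assume $\tau\le1$. Each column of $\varphi_\tau(C_V+Z)$ has norm $1+O(\tau)$. So (7) gives $v_j\lesssim\delta(G)+\tau$, and (2) applies.

Now let $m$ be unknown and $L'<2L$. Propositions 2 and 3 still hold, because their proofs use only that the fitted experts are bounded. If $\delta(G)$ is small, some cell $\mathcal V_j$ with $j\ge1$ has exactly one atom $i$, and $\|N_i-N_j^*\|\lesssim\delta(G)$. Comparing column norms gives $\|m-m^*\|\lesssim\delta(G)+\tau$. Then (7) gives the same bound as before in every cell.

**Step 2: The lower bound.** If $m$ is unknown, we fix $m=m^*$. This applies one invertible linear map to all experts, so we may ignore it. Theorem 1(b) gives $R_n\gtrsim n^{-1/4}$.

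Let $Z^*$ be a true value adapter of rank less than $r$. Write the first column of $C_V+Z^*$ as $\rho_1u$ with $\|u\|=1$, and take a unit vector $v\perp u$. For a small fixed $\epsilon>0$, define

$$s=\frac{\rho_1}{1-\epsilon},\qquad\cos\alpha=1-\frac{\epsilon\theta}{\kappa\rho_1+\theta},\qquad c_\pm=s(u\cos\alpha\pm v\sin\alpha).$$

The adapters $Z^*+(c_\pm-\rho_1u)e_1^\top$ have rank at most $r$ and lie within $O(\sqrt\epsilon)$ of $Z^*$. So they belong to $\mathcal Z$.

Their experts $N_\pm$ agree with $N^*$ except in the first column. With $h(t)=t/(\kappa t+\theta)$, that column is $h(s)(u\cos\alpha\pm v\sin\alpha)$. The choice of $\alpha$ gives $h(s)\cos\alpha=h(\rho_1)$. Hence

$$\tfrac12(N_++N_-)=N^*,\qquad\|N_\pm-N^*\|=h(s)|\sin\alpha|\asymp\sqrt\theta\asymp\min\{1,\sqrt\tau\}.$$

Split the true expert evenly between $N_+$ and $N_-$, keeping its gate. Lemma 2 and (3) finish the proof. ∎

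### B.7 Proof of Proposition 2

For a polynomial $p$, let $|p|$ be the sum of the absolute values of its coefficients. An *exponential sum* is a function $F=\sum_{i=1}^Kp_ie^{q_i}$, where the $q_i$ are quadratic forms and the $p_i$ are homogeneous polynomials of a common degree $g$. The constants below depend on bounds for $K$, $g$ and $|q_i|$, but not on the $p_i$. Vector-valued sums are treated coordinatewise. Define

$$M_k(F)=\sum_ip_iq_i^k,\qquad[F]=\sum_{k<K}|M_k(F)|.$$

**Lemma 4.** *(a) $\|F\|_{L^2(\mu)}\asymp[F]$, and $\|F\|_{C^s}\lesssim[F]$ on any fixed ball, for any fixed $s$.*

*(b) If $\Gamma$ is a homogeneous polynomial of bounded degree, then $\|\Gamma F\|_{L^2(\mu)}\gtrsim|\Gamma|\,\|F\|_{L^2(\mu)}$.*

*(c) Suppose that $|q_i-q_l|\ge\eta>0$ for all $i\in I$ and $l\notin I$. Then $F_I=\sum_{i\in I}p_ie^{q_i}$ satisfies $\|F_I\|_{L^2(\mu)}\le C_\eta\|F\|_{L^2(\mu)}$.*

*Proof.* (a) The $M_k$ satisfy the linear recurrence with characteristic polynomial $\prod_i(z-q_i)$. So $|M_k|\le C^{k+1}[F]$ for all $k$. The upper bounds follow from $F=\sum_kM_k/k!$.

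For the lower bound, $\mu$ dominates a multiple of Lebesgue measure on a set $\{\sqrt t\,u:t\in J,\ u\in\mathcal U\}$, where $J\subset(0,\infty)$ is a compact interval and $\mathcal U$ is open in the unit sphere. The function $y_u(t)=t^{-g/2}F(\sqrt t\,u)$ solves

$$\prod_i\Big(\frac d{dt}-q_i(u)\Big)y_u=0,\qquad y_u^{(k)}(0)=M_k(u).$$

The $L^2(J)$ norm of a solution is continuous and positive on the compact set of bounded roots and unit initial data. Hence $\sum_{k<K}M_k(u)^2\lesssim\int_Jy_u^2$. Integrate over $\mathcal U$, and use the equivalence of norms on homogeneous polynomials of bounded degree.

(b) By compactness, $|pp'|\gtrsim|p||p'|$ for polynomials of bounded degree. Apply this to $M_k(\Gamma F)=\Gamma M_k(F)$ and use (a).

(c) We may assume that $I$ and its complement are nonempty. Let $\chi_1=\prod_{i\in I}(z-q_i)$ and $\chi_2=\prod_{l\notin I}(z-q_l)$. Their resultant is $\mathrm{Res}=\prod_{i\in I,l\notin I}(q_i-q_l)$, and it equals $\pi_1\chi_1+\pi_2\chi_2$ for some $\pi_1,\pi_2\in\mathbb Z[q_1,\dots,q_K][z]$. Thus $\pi_2\chi_2$ takes the value $\mathrm{Res}$ at $q_i$ for $i\in I$, and vanishes at the other exponents. So

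$$\mathrm{Res}\cdot M_k(F_I)=\sum_{i=1}^Kp_iq_i^k\,(\pi_2\chi_2)(q_i).$$

For $k<K$, the right side combines boundedly many $M_l(F)$ with bounded polynomial coefficients. Since $|\mathrm{Res}|\ge c_\eta$, we get $[F_I]\le C_\eta[F]$. ∎

We now prove the proposition. Write $F\approx F'$ when $\|F-F'\|_{L^2(\mu)}\lesssim\delta(G)$. Let $P$ and $Q$ be the numerator and denominator of $f_G$, and let $P^*$ and $Q^*$ be those of $f_{G_*}$. Then $P\approx(Q/Q^*)P^*$.

**Step 1: Several expressions for $Q/Q^*$.** Let $\mathbf N(x)$ be the matrix with columns $N_1^*x,\dots,N_L^*x$, and let $\Gamma=\det(\mathbf N^\top\mathbf N)$. By (A.1), $\Gamma(e_1)\gtrsim1$, so $|\Gamma|\gtrsim1$. Let $\ell_j^\top$ be the $j$-th row of $\operatorname{adj}(\mathbf N^\top\mathbf N)\mathbf N^\top$. Then $\ell_j^\top N_k^*x$ equals $\Gamma$ if $j=k$ and zero otherwise. Hence

$$\Phi_j:=\sum_i\frac{w_i}{w_j^*}\,(\ell_j^\top N_ix)\,e^{q_i-q_j^*}\approx\Gamma Q/Q^*\qquad\text{for every }j .$$

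**Step 2: Locating the exponents.** By (A.2) and the compactness of $[0,\infty]\times\mathcal Z^3$, there is $\eta_0>0$, independent of $\tau$, with the following property. No progression with difference $q_j^*-q_k^*$, $j\neq k$, has all three terms within $\eta_0$ of $\Sigma_\tau$. Put $\eta=\eta_0/(LL'+1)$.

Form a graph with a vertex $(i,j)$, labelled $j$, at each point $q_i-q_j^*$. Join vertices at distance less than $\eta$. Call a component *good* if it contains all $L$ labels.

If a component misses label $j$, Lemma 4(c) applied to $\Phi_1-\Phi_j\approx0$ shows that the part of $\Phi_1$ on that component is $\approx0$. (For $j=1$ this part is empty.) So the part $\Phi$ of $\Phi_1$ on the good components satisfies

$$\Gamma Q\approx\Phi Q^*,\qquad\Gamma P\approx\Phi P^*.\tag{9}$$

**Step 3: The cells.** Let $H$ be the set of points in good components. For all $h\in H$ and all $j$, the form $h+q_j^*$ is within $LL'\eta$ of $\Sigma_\tau$.

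The sets $H+q_j^*$ are at mutual distance at least $\eta$. Indeed, suppose that $|h+q_j^*-h'-q_k^*|<\eta$ with $h,h'\in H$ and $j\ne k$. In the progression

$$h+q_k^*,\qquad h+q_j^*,\qquad h+2q_j^*-q_k^*,$$

the last term is within $\eta$ of $h'+q_j^*$. So all three terms are within $\eta_0$ of $\Sigma_\tau$, a contradiction.

Put $\mathcal V_j=\{i:q_i\in H+q_j^*\}$, and let $\mathcal V_0$ contain the remaining atoms. A gate $q_i$ at distance less than $\eta$ from $H+q_j^*$ belongs to that set, since $(i,j)$ then lies in a good component. So the gates of $\mathcal V_0$ are at distance at least $\eta$ from every $H+q_j^*$.

**Step 4: Separating the cells.** Let $P_j$ and $Q_j$ be the parts of $P$ and $Q$ over $\mathcal V_j$. Applying Lemma 4(c) to (9) gives

$$\Gamma Q_0\approx0,\qquad\Gamma Q_j\approx w_j^*e^{q_j^*}\Phi,\qquad\Gamma P_j\approx w_j^*e^{q_j^*}\Phi\,N_j^*x .$$

Eliminate $\Phi$, and remove $\Gamma$ by Lemma 4(b). We obtain

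$$Q_0\approx0,\qquad Q_jQ^*-w_j^*e^{q_j^*}Q\approx0,\qquad P_j-Q_jN_j^*x\approx0 .$$

The polynomials $M_0$ of these three sums are $\sum_{\mathcal V_0}w_i$, $\ \sum_{\mathcal V_j}w_i-w_j^*$ and $\sum_{\mathcal V_j}w_i(N_i-N_j^*)x$. Lemma 4(a) gives the stated inequality.

If $\delta(G)=0$, the third sum vanishes. By Lemma 4(c), so does its part with any given exponent. ∎

### B.8 Proof of Proposition 3

Fix an integer $s>d/2$, and let $\mathcal H$ be the Sobolev space $H^s$ on a ball containing the support of $\mu$. Point evaluations are uniformly bounded on $\mathcal H$. Let $\mu_n$ be the empirical law of the inputs. Let $\xi_1$ and $\xi_2$ be the norms of the random functionals

$$h\mapsto\frac1n\sum_t\langle\varepsilon_t,h(X_t)\rangle\ \text{ on }\mathcal H^d,\qquad g\mapsto\int g\,d(\mu_n-\mu)\ \text{ on }\mathcal H .$$

Each functional is an average of independent centred vectors in a Hilbert space. So $\mathbb E\xi_1^2+\mathbb E\xi_2^2\lesssim1/n$.

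Let $h=f_{\widehat G_n}-f_G=(\widehat PQ-P\widehat Q)/(\widehat QQ)$ and $e=\|h\|_{L^2(\mu)}$. The numerator is an exponential sum, and the denominator and its reciprocal are bounded in $C^s$. By Lemma 4(a), $\|h\|_{C^s}\lesssim e$. So $h$ and $\|h(\cdot)\|^2$ have Sobolev norms $O(e)$ and $O(e^2)$.

The definition of least squares gives $\int\|h\|^2d\mu_n\le\frac2n\sum_t\langle\varepsilon_t,h(X_t)\rangle$. Hence $e^2\lesssim\xi_1e+\xi_2e^2$. Since $e$ is bounded, $e\lesssim\xi_1+\xi_2$. ∎

### B.9 Proof of Lemma 1

The failure of (A.1) is a proper algebraic condition, because $L\le d$ and the first column of each adapter can be any vector.

For (A.2), use the coordinates $C_Kx$ and put $\widetilde C=C_K^{-\top}C_Q$. In every setting, a gate has matrix $\operatorname{sym}(\widetilde C\Lambda)+T$, where $\Lambda$ is diagonal and $T=\operatorname{sym}(C_K^{-\top}Z\Lambda)$ has rank at most $2r$. We count dimensions of semialgebraic sets.

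**Step 1: A generic $C_Q$.** Fix a set $J$ of $16r$ indices and an invertible diagonal matrix $\Omega_J$. The linear map $\widetilde C\mapsto\operatorname{sym}(\widetilde C_{JJ}\Omega_J)$ is onto the symmetric matrices. Those of rank at most $8r$ have codimension $4r(8r+1)$, which exceeds the $16r$ parameters of $\Omega_J$. So, for almost every $C_Q$, any diagonal $\Omega$ with $\operatorname{rank}\operatorname{sym}(\widetilde C\Omega)\le8r$ has fewer than $16r$ nonzero entries.

**Step 2: A progression forces low rank.** Suppose that $q$ and $q_\pm=q\pm(q_j^*-q_k^*)$ are gates. Put $\Omega_\pm=\Lambda_\pm-\Lambda\mp(\Lambda_j^*-\Lambda_k^*)$ and $D=T_j^*-T_k^*$. Then $\operatorname{sym}(\widetilde C\Omega_\pm)=T-T_\pm\pm D$ has rank at most $8r$. By Step 1, both $\Omega_\pm$ are supported in a set $I$ of fewer than $32r$ indices.

Delete the rows and columns in $I$. Now $T_\pm=T\pm D$, so $T$ and $T\pm D$ all have rank at most $2r$. Let $\varrho$ be the rank of the truncated $D$, and restrict the forms to a $\varrho$-dimensional subspace on which $D$ is nondegenerate. There the kernels of $D^{-1}T$ and $D^{-1}T\pm \mathrm{Id}$ are independent, and each has dimension at least $\varrho-2r$. Hence $3(\varrho-2r)\le\varrho$, so $\varrho\le3r$.

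**Step 3: Generic adapters have higher rank.** Write $Z^*_{Q,j}=B_jA_j$ and $\widetilde A_j=A_j\Lambda_j^*$. For almost all $C_Q$ and $(B_j)$, no column of $C_Q$ lies in the range of any $B_j$, and any $2s$ rows of $C_K^{-\top}[B_j,B_k]$ are independent. Fix such a choice.

We have $\varrho=4s>3r$ unless the $4s$ columns of

$$\big[\,C_K^{-\top}B_j,\ C_K^{-\top}B_k,\ \widetilde A_j^\top,\ \widetilde A_k^\top\,\big]$$

become dependent when the rows in $I$ are deleted. At least $4r+1$ rows remain, so this condition on $(\widetilde A_j,\widetilde A_k)$ has codimension at least two.

The semialgebraic map $(\kappa,A_j,A_k)\mapsto(\kappa,\widetilde A_j,\widetilde A_k)$ has finite fibres. To see this, let $c$ and $\tilde a$ be corresponding normalization blocks (columns or whole matrices) of $C_Q$ and $\widetilde A_j$. The scale factor $\lambda>0$ of that block solves

$$\kappa\|\lambda c+B_j\tilde a\|+\theta\lambda=1 .$$

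The left side is strictly convex or strictly increasing in $\lambda$, so there are at most two solutions.

The exceptional triples $(\kappa,A_j,A_k)$ therefore form a set of dimension at most $2sd-1$. Its projection to $(A_j,A_k)\in\mathbb R^{2sd}$ has measure zero. A finite union over $I$, $j$ and $k$ completes the proof. ∎
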